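\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathbb{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}_*}
\newcommand{\e}{\epsilon}
\newcommand{\nF}[1]{\|#1\|_{\rm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof of the block Lanczos method for quadratic
minimization problems with orthogonality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Wu introduced a block Lanczos method for quadratic minimization
problems with orthogonality constraints (QMPO), and bounded its errors in the
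objective value, the solution, the multiplier and the KKT equation. We give a
short, self-contained proof of these results. A scalar shift makes the
objective concave. The computed solution can then be compared directly with
the orthogonal projection of the exact one, although this projection is
infeasible, and the central estimate takes one line. The argument also removes
a rank hypothesis and sharpens the bound on the objective value. One exponent
in the original rate estimate is off by one step. We prove the corrected
estimate and show that the correction is necessary.
\end{abstract}

\section{Introduction}
This paper concerns the quadratic minimization problem with orthogonality
constraints (QMPO)
\begin{equation}\label{qmpo}
\min_{U\in\St^{n\times\ell}}\big\{f(U):=\tr(U^THU)+2\tr(U^TG)\big\},
\qquad n\ge\ell\ge1,
\end{equation}
with data $H=H^T\in\R^{n\times n}$ and $G\in\R^{n\times\ell}$. Here
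$\St^{n\times\ell}$ is the set of real $n\times\ell$ matrices with orthonormal
columns. Special cases include the unbalanced Procrustes problem and, for
$\ell=1$, the trust-region subproblem on the sphere. The multipliers studied
below are defined by the following classical conditions.

\begin{theorem}[\cite{CT,EP}]\label{kkt}
For every global minimizer $U$ of \eqref{qmpo}, some symmetric
$\Lambda\in\R^{\ell\times\ell}$ satisfies
\[
HU+U\Lambda=-G\qquad\text{and}\qquad U^THU+\Lambda=-U^TG\succcurlyeq{\bf O}.
\]
\end{theorem}
\begin{proof}
The first equation is the Lagrange multiplier rule, and multiplying it by
$U^T$ gives the second. For a unit vector $\bm z$ we have
$0\le f(U(I-2\bm z\bm z^T))-f(U)=-4\bm z^TU^TG\bm z$.
\end{proof}

For $\ell=1$, minimization over a Krylov subspace was proposed by Gould
\emph{et al.}\ \cite{GLRT} and analyzed in \cite{CD,JW,ZSL}. Carmon and Duchi
\cite{CD} gave a short proof of linear convergence, in which the quadratic is
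shifted to be convex and a polynomial approximation of the solution is
rescaled. Feng and Wu \cite{FW} extended the method to $\ell>1$. Their main
result is the convergence theory in \cite[Theorems 3.4--3.8]{FW}: the distance
$\e_k$ from a minimizer $U_*$ to the $k$th block Krylov subspace decays
geometrically, and it controls the errors in the objective value, the
solution, the multiplier and the KKT equation.

The main work in \cite{FW} is the passage from $\e_k$ to the objective value.
The projection of $U_*$ onto the subspace is infeasible, so Feng and Wu repair
it. They establish its full rank from an extra hypothesis and a singular value
perturbation theorem, take its polar factor, estimate the distance from that
factor to $U_*$, and convert the distance into an objective error by trace and
Kronecker product identities.

We show that no repair is needed. Shifting $H$ to be \emph{negative}
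semidefinite makes $f$ concave, and the projection is an average of feasible
points of the reduced problem. The value of $f$ at the projection is therefore
already an upper bound for the reduced minimum. This gives all the results of
\cite[Theorems 3.4--3.8]{FW} without the extra hypothesis. The one exception
is an exponent in \cite[Theorem 3.4]{FW}, which is false as printed and which
we replace by the best possible one.

The concave shift is known. It underlies the generalized power methods of
Journ\'ee \emph{et al.}\ \cite{JNRS} and Nie \emph{et al.}\ \cite{NZL}, and
Chen \emph{et al.}\ \cite[Theorem 2]{CCH} use a shift to relax \eqref{qmpo}
exactly to the unit ball of the spectral norm. Our contribution is to use it
for the subspace error bound, which we have not seen done. The polynomials in
the rate estimate are the classical ones \cite[Section 3.1]{Gr}. Their
column-by-column use, the identity \eqref{energy}, and the deduction of the
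last two theorems from the objective bound follow \cite{FW}, with shorter
derivations.

Section~\ref{method} recalls the method, and Section~\ref{analysis} contains
the whole proof. Section~\ref{example} gives an example for the corrected
exponent, and Section~\ref{end} concludes. We write $\mathcal R(X)$ for the
range of $X$, $\ip XY=\tr(X^TY)$, and $\|\cdot\|_2$, $\nF{\cdot}$ for the
spectral and Frobenius norms. The relations $\succcurlyeq{\bf O}$ and
$\succ{\bf O}$ include symmetry, and $0^0=1$. References to \cite{FW} are to
the arXiv version of April 2023.

\section{The block Lanczos method for the QMPO}\label{method}
Let $G=V_1K$ be a thin QR factorization, with $V_1\in\St^{n\times\ell}$. For
$k\ge1$, the block Lanczos process builds an orthonormal basis
$\mathbf V_k\in\St^{n\times m}$ of
\[
\K_k=\mathcal R\big([V_1,HV_1,\ldots,H^{k-1}V_1]\big),\qquad \ell\le m\le k\ell .
\]
This subspace is unchanged by scalar shifts of $H$, and it contains the
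columns of $p(H)G$ for every polynomial $p$ of degree less than $k$. Let
$\Pi_k=\mathbf V_k\mathbf V_k^T$ be the orthogonal projector onto it. As in
\cite{FW}, the $k$th approximation $U_k$ is a global minimizer of $f$ on
\[
\mathcal F_k=\{U\in\St^{n\times\ell}\mid\mathcal R(U)\subseteq\K_k\}.
\]
Equivalently, $U_k=\mathbf V_kP_k$, where $P_k$ solves the reduced QMPO with
data $\mathbf V_k^TH\mathbf V_k$ and $\mathbf V_k^TG$. Let $\Lambda_k$ be the
multiplier of $P_k$, and let $R_k=HU_k+U_k\Lambda_k+G$ be the KKT residual.
For the reduced problem, Theorem~\ref{kkt} says that
\begin{equation}\label{galerkin}
\mathbf V_k^TR_k={\bf O}\qquad\text{and}\qquad-U_k^TG\succcurlyeq{\bf O}.
\end{equation}

\section{Convergence analysis}\label{analysis}
We use two standard facts, and include their proofs.

\begin{lemma}\label{hull}
If $X\in\R^{n\times\ell}$ satisfies $\|X\|_2\le1$ and
$\mathcal R(X)\subseteq\K_k$, then $X$ is a convex combination of elements of
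$\mathcal F_k$.
\end{lemma}
\begin{proof}
A thin SVD of $\mathbf V_k^TX$ gives $X=\mathbf V_kP\diag(\bm\sigma)Q^T$ with
$P\in\St^{m\times\ell}$, $Q\in\St^{\ell\times\ell}$ and
$\bm\sigma\in[0,1]^\ell$. The vector $\bm\sigma$ is a convex combination of
sign vectors $\bm s\in\{\pm1\}^\ell$, and each $\mathbf V_kP\diag(\bm s)Q^T$
lies in $\mathcal F_k$.
\end{proof}

\begin{lemma}\label{cheb}
Put $\rho(x)=(\sqrt x-1)/(\sqrt x+1)$. For $0<\alpha\le\beta$ and an integer
$j\ge0$, there is a polynomial $p$ of degree at most $j$ with $p(0)=1$ and
$|p|\le2\rho(\beta/\alpha)^j$ on $[\alpha,\beta]$.
\end{lemma}
\begin{proof}
If $\alpha=\beta$, take $(1-t/\alpha)^j$. Otherwise let $C_j$ be the Chebyshev
polynomial and $\rho=\rho(\beta/\alpha)$. The polynomial
$C_j\big(\frac{\beta+\alpha-2t}{\beta-\alpha}\big)$ has modulus at most $1$ on
$[\alpha,\beta]$ and equals $(\rho^j+\rho^{-j})/2$ at $t=0$. Divide it by this
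value.
\end{proof}

Fix a global minimizer $U_*$ of \eqref{qmpo}, with multiplier $\Lambda_*$. Let
$\mu_1\ge\cdots\ge\mu_n$ be the eigenvalues of $H$. Let
$\gamma_1\ge\cdots\ge\gamma_\ell$ be those of $\Lambda_*$, with orthonormal
eigenvectors $Z=[\bm z_1,\ldots,\bm z_\ell]$. Put
\[
\e_{k,i}=\|(I-\Pi_k)U_*\bm z_i\|_2,\qquad
\e_k=\nF{(I-\Pi_k)U_*}=\Big(\sum_{i}\e_{k,i}^2\Big)^{1/2}.
\]
The self-adjoint operator $\Hs X=HX+X\Lambda_*$ has the eigenvalues
$\mu_j+\gamma_i$. In \cite{FW} it is written as the matrix
$I_\ell\otimes H+\Lambda_*\otimes I_n$.

Replace $H$ by $H-\mu_1I$, and $G,U_*,U_k$ by $GZ,U_*Z,U_kZ$. This changes the
objective values of feasible points by a constant, turns each multiplier
$\Lambda$ into $Z^T(\Lambda+\mu_1I)Z$, and turns $R_k$ into $R_kZ$. It leaves
$\K_k$, the sums $\mu_j+\gamma_i$ and all the theorems below unchanged.
\emph{In the proofs we therefore assume that}
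\begin{equation}\label{normal}
\mu_1=0\qquad\text{and}\qquad\Lambda_*=\diag(\gamma_1,\ldots,\gamma_\ell).
\end{equation}
Now $f$ is concave on $\R^{n\times\ell}$. Theorem~\ref{kkt} gives
$\Lambda_*\succcurlyeq-U_*^THU_*\succcurlyeq{\bf O}$, that is,
$\mu_1+\gamma_i\ge0$ for all $i$.

Let $\bm u_i$ and $\bm e_i$ be the columns of $U_*$ and of an arbitrary
$E\in\R^{n\times\ell}$. Expanding $f$ and using $HU_*+G=-U_*\Lambda_*$, we get
\begin{equation}\label{taylor}
f(U_*+E)-f(U_*)=\ip E{HE}-2\sum_i\gamma_i\,\bm u_i^T\bm e_i .
\end{equation}
If $U_*+E$ has unit columns, then $-2\bm u_i^T\bm e_i=\|\bm e_i\|_2^2$. Hence
\begin{equation}\label{energy}
f(U)-f(U_*)=\ip{U-U_*}{\Hs(U-U_*)}\qquad\text{for }U\in\St^{n\times\ell}.
\end{equation}

\medskip
$\bullet$ First, we bound $\e_k$; compare \cite[Theorem 3.4]{FW}.

Suppose for this step that $\Hs$ is nonsingular. Then so is each
$A_i=H+\gamma_iI$, and its largest eigenvalue $\mu_1+\gamma_i$ is positive.
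Let $\mathcal I$ be the set of $i$ with $A_i\succ{\bf O}$, and for these let
$\kappa_i$ be the condition number of $A_i$. For $i$ in the complementary set
$\mathcal J$, let $-c_i<0<d_i$ be the eigenvalues of $A_i$ nearest to zero on
either side, and put
\[
a_i=\max\{-(\mu_n+\gamma_i),\ \mu_1+\gamma_i+c_i-d_i\},\qquad
b_i=a_i-c_i+d_i,\qquad\phi_i=\frac{a_ib_i}{c_id_i}.
\]
These are the constants of \cite{FW}. The spectrum of $A_i$ lies in
$[-a_i,-c_i]\cup[d_i,b_i]$.

\begin{theorem}\label{rate}
If $\Hs$ is nonsingular, then $\e_{k,i}\le2\rho(\kappa_i)^k$ for
$i\in\mathcal I$, and $\e_{k,i}\le2\rho(\phi_i)^{\lfloor k/2\rfloor}$ for
$i\in\mathcal J$. Consequently,
\begin{equation}\label{eqrate}
\e_k\le2\sqrt{\sum_{i\in\mathcal I}\rho(\kappa_i)^{2k}
+\sum_{i\in\mathcal J}\rho(\phi_i)^{k-1}} .
\end{equation}
\end{theorem}
\begin{proof}
Let $h(t)=1-tq(t)$ be a polynomial of degree at most $k$. Since $A_i\bm u_i$
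is a column of $-G$, the vector $\bm u_i-h(A_i)\bm u_i=q(A_i)A_i\bm u_i$ lies
in $\K_k$. Thus $\e_{k,i}\le\|h(A_i)\|_2$.

For $i\in\mathcal I$, take $h$ from Lemma~\ref{cheb} on
$[\mu_n+\gamma_i,\mu_1+\gamma_i]$, with $j=k$. For $i\in\mathcal J$, adding
$c_i-d_i$ carries $[d_i,b_i]$ to $[c_i,a_i]$ and $[-a_i,-c_i]$ to
$[-b_i,-d_i]$. So $t(t+c_i-d_i)\in[c_id_i,a_ib_i]$ on the spectrum of $A_i$.
Take $h(t)=p\big(t(t+c_i-d_i)\big)$, with $p$ from Lemma~\ref{cheb} on this
interval and $j=\lfloor k/2\rfloor$. Finally, sum the squares and use
$2\lfloor k/2\rfloor\ge k-1$.
\end{proof}

\begin{remark}\label{slip}
In \cite[Theorem 3.4]{FW}, the first exponent in \eqref{eqrate} is $2(k+1)$.
The proof there allows $q$ to have degree $k$, which corresponds to
$\K_{k+1}$. The printed bound does hold for $\e_{k+1}$, as \eqref{eqrate}
shows. Section~\ref{example} shows that it fails for $\e_k$.
\end{remark}

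$\bullet$ Second, we bound the objective error; compare
\cite[Theorem 3.5]{FW}. This is the central step.

\begin{theorem}\label{value}
For every $k\ge1$,
\begin{equation}\label{eqvalue}
0\le f(U_k)-f(U_*)\le2\sum_i(\mu_1+\gamma_i)\,\e_{k,i}^2
\le2(\mu_1+\gamma_1)\,\e_k^2 .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{hull}, $\Pi_kU_*$ is a convex combination of points of
$\mathcal F_k$, so concavity gives $f(U_k)\le f(\Pi_kU_*)$. Take
$E=-(I-\Pi_k)U_*$ in \eqref{taylor}. Then $\ip E{HE}\le0$ and
$-\bm u_i^T\bm e_i=\e_{k,i}^2$, so
\[
f(U_*)\le f(U_k)\le f(\Pi_kU_*)\le f(U_*)+2\sum_i\gamma_i\,\e_{k,i}^2 .
\qedhere
\]
\end{proof}

\begin{remark}
The outer bound in \eqref{eqvalue} is proved in \cite{FW} under the hypothesis
$\|(I-\Pi_k)U_*\|_2<1$, which the later bounds in terms of $\e_k$ inherit. We
need it nowhere. The middle bound is finer, since it gives each $\e_{k,i}$ its
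own weight.
\end{remark}

$\bullet$ Third, we bound the error in the solution; compare
\cite[Theorems 3.6 and 3.7]{FW}. Following \cite{FW}, let
\[
\delta(U_*)=\inf\bigg\{\frac{\ip X{\Hs X}}{\nF X^2}\ \bigg|\
X\in U_*+\St^{n\times\ell},\ X\ne{\bf O}\bigg\}.
\]

\begin{theorem}\label{solution}
\leavevmode
\begin{itemize}
\item[\rm(i)] We have $\delta(U_*)\ge0$. If $\delta(U_*)>0$, then $U_*$ is the
only global minimizer. The converse holds when the infimum is attained.
\item[\rm(ii)] We have $\delta(U_*)\ge\mu_n+\gamma_\ell$, with equality when
$\ell=1$.
\item[\rm(iii)] If $\delta(U_*)>0$, then
\[
\nF{U_k-U_*}\le\sqrt{\frac{2(\mu_1+\gamma_1)}{\delta(U_*)}}\;\e_k .
\]
If $\Hs\succ{\bf O}$ has condition number $\varkappa_*$, then
$\nF{U_k-U_*}\le\sqrt{2\varkappa_*}\,\e_k$.
\end{itemize}
\end{theorem}
\begin{proof}
The admissible $X$ are the differences $U_*-U$ with $U\in\St^{n\times\ell}$
and $U\ne U_*$. By \eqref{energy},
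\begin{equation}\label{growth}
\delta(U_*)=\inf_{U\in\St^{n\times\ell},\ U\ne U_*}
\frac{f(U)-f(U_*)}{\nF{U-U_*}^2},
\end{equation}
which gives (i). Every Rayleigh quotient of $\Hs$ is at least
$\mu_n+\gamma_\ell$. If $\ell=1$ and $\bm w^TU_*\ne0$, reflecting $U_*$ in
$\bm w^\perp$ gives a $U$ for which $U_*-U$ is a nonzero multiple of $\bm w$.
Such $\bm w$ are dense in $\R^n$, and (ii) follows. Finally, \eqref{growth}
and \eqref{eqvalue} give
$\delta(U_*)\nF{U_k-U_*}^2\le2(\mu_1+\gamma_1)\e_k^2$. Together with (ii) and
$\varkappa_*=(\mu_1+\gamma_1)/(\mu_n+\gamma_\ell)$, this proves (iii).
\end{proof}

$\bullet$ Fourth, we bound the KKT residual and the error in the multiplier;
compare \cite[Theorem 3.8]{FW}. Both norms are at most
$\eta_k:=\big(\nF{R_k}^2+\nF{\Lambda_*-\Lambda_k}^2\big)^{1/2}$.

\begin{theorem}\label{residual}
\leavevmode
\begin{itemize}
\item[\rm(i)] We have $\eta_k\le\|\Hs\|_2\,\nF{U_k-U_*}$.
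\item[\rm(ii)] If $\Hs\succcurlyeq{\bf O}$, then
$\eta_k\le\sqrt2\,\|\Hs\|_2\,\e_k$.
\item[\rm(iii)] If $H\K_k\subseteq\K_k$, then $R_k={\bf O}$ and
$-U_k^TG\succcurlyeq{\bf O}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $E=U_k-U_*$. Since $\Hs U_*=-G$, we have
$\Hs E=R_k+U_k(\Lambda_*-\Lambda_k)$. The two terms are orthogonal by
\eqref{galerkin}, so $\eta_k=\nF{\Hs E}$, which gives (i). If
$\Hs\succcurlyeq{\bf O}$, then $\|\Hs\|_2=\mu_1+\gamma_1$, and \eqref{energy}
and \eqref{eqvalue} yield
\[
\nF{\Hs E}^2\le\|\Hs\|_2\,\ip E{\Hs E}\le2\|\Hs\|_2^2\,\e_k^2 .
\]
In (iii) the columns of $R_k$ lie in $\K_k$, so both claims follow from
\eqref{galerkin}.
\end{proof}

\begin{remark}
If $\Hs$ is nonsingular in case (iii), then $U_k$ is in fact a global
minimizer of \eqref{qmpo}. Indeed, $A_i$ is then invertible and maps $\K_k$
onto itself, so $A_i\bm u_i\in\K_k$ forces $\bm u_i\in\K_k$. Thus $\e_k=0$ in
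\eqref{eqvalue}.
\end{remark}

\section{An example}\label{example}
This section justifies Remark~\ref{slip} and is not used in the proofs above.
We take $\ell$ copies of the classical worst case for Krylov methods, whose
eigenvalues are the Chebyshev extreme points; compare \cite[Section 3.1]{Gr}
and \cite[Section 4]{CD}.

Fix $k,\ell\ge1$ and $\kappa>1$, and let $\rho=\rho(\kappa)$. For
$0\le j\le k$, put
\[
t_j=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{j\pi}k,\qquad
\omega_j=\prod_{r\ne j}\frac{t_r}{t_r-t_j}.
\]
The sign of $\omega_j$ is $(-1)^j$, and Lagrange interpolation gives
$h(0)=\sum_j\omega_jh(t_j)$ whenever $\deg h\le k$. The choice
$h(t)=C_k\big(\frac{\kappa+1-2t}{\kappa-1}\big)$ shows that
$S:=\sum_j|\omega_j|=(\rho^k+\rho^{-k})/2$. Let $A=\diag(t_0,\ldots,t_k)$, let
$\bm v$ be the unit vector with entries $v_j=\sqrt{|\omega_j|/S}$, and set
\[
H=I_\ell\otimes A,\qquad U_*=I_\ell\otimes\bm v,\qquad G=-HU_* .
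\]
Then $f(U)-f(U_*)=\ip{U-U_*}{H(U-U_*)}$, so $U_*$ is the unique global
minimizer. Moreover, $\Lambda_*={\bf O}$, $\mathcal J=\varnothing$, and every
$\kappa_i$ equals $\kappa$.

The space $\K_k$ is the direct sum of $\ell$ copies of the span of
$A\bm v,\ldots,A^k\bm v$. Hence $\e_k=\sqrt\ell\,\min\|h(A)\bm v\|_2$, over
polynomials with $h(0)=1$ and $\deg h\le k$. For each of them, the
Cauchy--Schwarz inequality gives
$1\le S\sum_jv_j^2|h(t_j)|\le S\|h(A)\bm v\|_2$. Therefore
\[
\e_k\ge\frac{2\sqrt\ell\,\rho^k}{1+\rho^{2k}} .
\]
For $\kappa=4$ we have $\rho=1/3$, and this exceeds the bound
$2\sqrt\ell\,\rho^{k+1}$ of \cite[Theorem 3.4]{FW} for every $k$ and $\ell$.
For instance, $k=1$ gives $A=\diag(1,4)$, $\bm v=(2,1)^T/\sqrt5$ and
$\e_1=\frac35\sqrt\ell>\frac29\sqrt\ell$. The bound $2\sqrt\ell\,\rho^k$ of
\eqref{eqrate} is attained up to the factor $1+\rho^{2k}$. So neither its
constant $2$ nor the exponent in its first sum can be improved.

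\section{Concluding remarks}\label{end}
Once the objective is concave, the error analysis rests on the single
expansion \eqref{taylor}. At the projection $\Pi_kU_*$ it bounds the objective
error. At $U_k$ it transfers that bound to the solution, the multiplier and
the KKT residual. The Krylov structure is needed only for the rate in
Theorem~\ref{rate}. The proofs of Theorems~\ref{value}--\ref{residual} apply
to any subspace of dimension at least $\ell$ that contains $\mathcal R(G)$.

As in \cite{FW}, the analysis assumes exact arithmetic and a global solution
of the reduced problem, and the geometric rate requires $\Hs$ to be
nonsingular.

\end{document}
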